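# Sharp Efficiency Bounds for Honest Confidence Intervals in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how short an honest confidence interval (CI) can be when it need not have fixed length or be centered at a kernel estimator. At every confidence level, the optimal kernel CI of Armstrong and Kolesár (2020) can be strictly shortened by combining two bandwidths nonlinearly. We then find the size of the best possible improvement as the level $1-\alpha$ tends to one. For Taylor classes of any order and for the Lipschitz class, the minimax expected length over all honest confidence sets is below the length of the best kernel CI by the fraction $r\{1-r-\log(2-r)+o(1)\}/(2z_{1-\alpha}^2)$, where $n^{-r/2}$ is the rate of convergence. An intersection of kernel CIs attains this bound. Among CIs of fixed length, a clipped kernel estimator removes all but a vanishing fraction of the gap between the kernel CI and the two-point lower bound. In leading cases we show that the exponent of what remains is optimal.

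## 1 Introduction

Let $T(f)$ be a scalar feature of a function $f$ that lies in a smoothness class $\mathcal F$. A CI for $T(f)$ is honest if its asymptotic coverage holds uniformly over $\mathcal F$. Armstrong and Kolesár (2020), henceforth AK, obtain honest fixed-length CIs (FLCIs) from a kernel estimator by raising the critical value to allow for bias. Their Theorem 2.1 gives the shortest length that can be reached in this way. As their Remark 2.3 points out, the theorem leaves out other estimators and CIs of variable length.

This paper extends the theorem to these procedures. We show first that the AK constant is not minimax at any confidence level, even with the optimal kernel. We then let $\alpha\to0$, after $n\to\infty$, and derive matching upper and lower bounds on the improvement. The bounds depend only on the rate of convergence. They are attained by explicit functions of finitely many kernel estimates.

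The closest earlier results are two lower bounds. Donoho (1994) bounds the length of an arbitrary FLCI through one-dimensional subproblems. Armstrong and Kolesár (2018a), building on Pratt (1961), Low (1997) and Cai and Low (2004), find the smallest expected length that an honest confidence set can have at one given function. For example, they show that the best kernel 95% CI is at least 95.6% efficient under the Lipschitz class. Freeman (2026) studies the local power of the associated tests. To our knowledge, the best available upper bound on minimax length in these problems has been the linear one, and it was not known where between the bounds the truth lies. We improve the bounds from both sides.

Several ingredients come from earlier work. Sacks and Strawderman (1982) showed that linear minimax estimators can be improved under squared error; part (i) of our first theorem is a counterpart for CIs, proved by a standard truncation argument. Zeytinoglu and Mintz (1984) used truncated estimators and lattice priors for FLCIs for a bounded normal mean. Our clipped estimator has the limited translation form of Efron and Morris (1971). Comparing or intersecting intervals across bandwidths is due to Lepski (1990) and Goldenshluger and Nemirovski (1997), who used it for adaptive estimation. The stationary Gaussian limit in the log bandwidth appears in Armstrong and Kolesár (2018b). Combining Pratt's identity with a prior to bound minimax expected length follows Evans, Hansen and Stark (2005).

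Section 2 constructs the CIs in a general setting. Section 3 gives lower bounds for regression at a point, and Section 4 compares the results with existing bounds. Proofs are in the appendices.

## 2 General results

As in AK, we have estimators $\hat T(h;k)$ with bandwidth $h$ and kernel $k$. To first order, their worst-case bias over $\mathcal F=\mathcal F(M)$ is $h^{\gamma_b}MB(k)$ and their standard deviation is $h^{\gamma_s}n^{-1/2}S(k)$, where $\gamma_b>0>\gamma_s$. The rate exponent is $r=\gamma_b/(\gamma_b-\gamma_s)\in(0,1)$. Fix the kernel and put

$$a_n=\frac{n^{-r/2}M^{1-r}S(k)^rB(k)^{1-r}}{r^r(1-r)^{1-r}}.$$

For $\delta>0$, let $\hat T_\delta$ be the estimator whose bandwidth makes the ratio of these two leading terms equal to $(1/r-1)\delta$. In units of $a_n$, its worst-case bias and standard deviation are

$$b(\delta)=(1-r)\delta^r,\qquad s(\delta)=r\delta^{r-1}.$$

We require the normal approximation used by AK to hold jointly across bandwidths.

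**Assumption 2.1.** *For each $\delta>0$,*
$$(\hat T_\delta-T(f))/a_n=\mu_{n,\delta}(f)+s(\delta)Z_{n,\delta}(f),$$
*where $\mu_{n,\delta}(f)$ is nonrandom and $\limsup_n\sup_{f\in\mathcal F}|\mu_{n,\delta}(f)|\le b(\delta)$. Under any sequence $f_n\in\mathcal F$, the finite-dimensional distributions of $Z_{n,\delta}(f_n)$ converge to those of jointly normal $N(0,1)$ variables $Z_\delta$ with $\operatorname{corr}(Z_\delta,Z_{\delta'})=\rho(\log(\delta/\delta'))$. Also, $|\rho(t)|<1$ for $t\ne0$.*

We treat $M$, $B(k)$, $S(k)$ and $\rho$ as known. A sequence of confidence sets $\mathcal C_n$ is honest if $\liminf_n\inf_{f\in\mathcal F}P_f(T(f)\in\mathcal C_n)\ge1-\alpha$. We measure its performance by

$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal F}\ E_f|\mathcal C_n|/(2a_n),$$

where $|\cdot|$ is Lebesgue measure. Let $\chi_{\rm all}(\alpha)$ be the infimum of this quantity over all honest sequences. Let $\chi_{\rm fix}(\alpha)$ be the infimum over honest intervals with nonrandom length and arbitrary center. The value that AK's Theorem 2.1 gives for kernel FLCIs is

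$$\chi_{\rm lin}(\alpha)=\min_{\delta>0}\ s(\delta)\operatorname{cv}_{1-\alpha}\big(b(\delta)/s(\delta)\big),$$

where $\operatorname{cv}_{1-\alpha}(t)$ is the $1-\alpha$ quantile of $|N(t,1)|$. Thus $\chi_{\rm all}\le\chi_{\rm fix}\le\chi_{\rm lin}$.

Write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $z=\Phi^{-1}(1-\alpha)$. Define

$$\nu=1/r,\quad \kappa=2\nu-1,\quad \Delta=2^{\nu},\quad w=\sqrt{\Delta^2-(1+\nu)^2},\quad w_\pm=w\pm\frac{\nu^2-\nu}{w}.$$

The two constants in our results are

$$\Gamma(r)=1+w_+^2=\kappa^2+w_-^2,\qquad C(r)=\frac r2\{1-r-\log(2-r)\}.$$

We have $C(r)>0$, and Lemma A.2 shows that $\Gamma(r)>\kappa^2$.

To describe our CIs, suppose that

$$\rho(t)\ge\frac{e^{rt}-1+r}{re^t}\quad\text{for all }t>0.\tag{1}$$

By Lemma A.1, if (1) fails, an average of two kernel estimators already improves on $\chi_{\rm lin}$ by a factor that does not depend on $\alpha$. If (1) holds, then $\lambda=-\rho''(0)$ exists and lies in $(0,1-r]$.

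The first CI has fixed length. It keeps $\hat T_\zeta$ within a set distance of the estimator that has twice its worst-case bias:

$$\operatorname{median}\big\{\hat T_{\Delta\zeta}-a_nr\zeta^rc,\ \hat T_\zeta,\ \hat T_{\Delta\zeta}+a_nr\zeta^rc\big\}\ \pm\ a_n\zeta^r.\tag{2}$$

Here $c=\nu-2+(2/\Delta)(\cos\vartheta+w_+\sin\vartheta)$ with $\vartheta=\arccos\rho(\log\Delta)$, and $\zeta$ is chosen slightly above $z$ to give coverage.

The second CI has variable length. Let $A\subset\mathbb R$ be a finite set containing $0$. For $\tau\in A$, put

$$\delta_\tau=ze^{\tau/z},\qquad c_\tau=z+\frac{\tau^2+\log(1+\lambda)}{2z},\qquad \chi_\tau=b(\delta_\tau)+c_\tau s(\delta_\tau).$$

We intersect the intervals $\hat T_{\delta_\tau}\pm a_n\chi_\tau$, but let neither endpoint move by more than one standard deviation from its value at $\tau=0$:

$$\begin{aligned}\hat U&=\max\Big\{\min_{\tau\in A}(\hat T_{\delta_\tau}+a_n\chi_\tau),\ \hat T_z+a_n(\chi_0-s(z))\Big\},\\ \hat L&=\min\Big\{\max_{\tau\in A}(\hat T_{\delta_\tau}-a_n\chi_\tau),\ \hat T_z-a_n(\chi_0-s(z))\Big\}.\end{aligned}\tag{3}$$

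**Theorem 2.1.** *Let Assumption 2.1 hold.*

*(i) For every $\alpha\in(0,1)$, $\chi_{\rm fix}(\alpha)<\chi_{\rm lin}(\alpha)$.*

*(ii) As $\alpha\to0$, $\chi_{\rm lin}(\alpha)=z^r(1+\alpha^{\kappa^2-1+o(1)})$, whereas*
$$\chi_{\rm fix}(\alpha)\le z^r\big(1+\alpha^{\Gamma(r)-1+o(1)}\big).\tag{4}$$

*(iii) As $\alpha\to0$,*
$$\chi_{\rm all}(\alpha)\le z^r\Big(1-\frac{C(r)+o(1)}{z^2}\Big).\tag{5}$$

*Under (1), the bound (4) is achieved by (2), and the bound (5) is achieved by (3) with a grid $A$ that becomes dense in $\mathbb R$ slowly enough.*

Part (i) holds for every kernel, including the optimal one. In particular, it applies at the 95% level.

Part (ii) compares each length with $z^r=\min_\delta\{b(\delta)+zs(\delta)\}$, the half-length obtained from a one-sided critical value. A kernel FLCI has to be longer than this. When its bias is as negative as possible, it can still miss because the estimate is too large. The clipping in (2) makes such misses much rarer.

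Part (iii) shows that variable length gives a gain of order $1/\log(1/\alpha)$, far larger than the power of $\alpha$ in part (ii). It is a gain in worst-case expected length, so it is not paid for by longer intervals at some $f$.

## 3 Application to inference at a point

### 3.1 Setup and estimators

We observe $y_i=f(x_i)+u_i$, $i=1,\dots,n$, and $T(f)=f(0)$. The design points are nonrandom and lie in $\mathcal X=\mathbb R$ (interior point) or $\mathcal X=[0,\infty)$ (boundary point). Integrals, inner products and norms of functions refer to $L^2(\mathcal X)$. Fix $M>0$ and an integer $p\ge1$. The class $\mathcal F(M)$ is one of

$$\begin{aligned}\mathcal F_{{\rm T},p}(M)&=\Big\{f:\ \big|f(x)-\textstyle\sum_{j<p}f^{(j)}(0)x^j/j!\big|\le M|x|^p/p!\ \text{ on }\mathcal X\Big\},\\ \mathcal F_{\text{Höl},p}(M)&=\big\{f:\ |f^{(p-1)}(x)-f^{(p-1)}(x')|\le M|x-x'|\ \text{ on }\mathcal X\big\}.\end{aligned}$$

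For both, $r=2p/(2p+1)$. We use AK's conditions on the design and errors.

**Assumption 3.1.** *For some $d>0$, $(nh_n)^{-1}\sum_ig(x_i/h_n)\to d\int g$ whenever $h_n\asymp n^{-1/(2p+1)}$ and $g$ is bounded, piecewise continuous and compactly supported. The $u_i$ are independent, with mean zero and uniformly bounded moments of some order above two. Their variances are $\sigma^2(x_i)$, where $\sigma^2(\cdot)$ is continuous and positive at $0$.*

Let $k$ be bounded, piecewise continuous and compactly supported, with $\int k=1$ and $\int u^jk(u)\,du=0$ for $0<j<p$. We use $\hat T(h;k)=(nhd)^{-1}\sum_ik_n(x_i/h)y_i$, where the $k_n$ have a common bounded support, converge uniformly to $k$, and make the estimator unbiased for polynomials of degree below $p$. Such $k_n$ can be obtained by adding to $k$ a polynomial on $[-1,1]$ whose coefficients tend to zero. Local polynomial estimators of order at least $p-1$ have this form, with $k$ the equivalent kernel.

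AK (Supplemental Appendix B.3) show that these estimators have the bias and standard deviation required in Section 2, with $\gamma_b=p$ and $\gamma_s=-1/2$. Lyapunov's theorem gives joint normality. The correlation at bandwidth ratio $a$ is $a^{-1/2}\int k(u)k(u/a)\,du/\|k\|^2$. For $a\neq1$ it is less than one in absolute value, since the two functions have different supports. Hence Assumption 2.1 holds.

We also use the following description of the optimal kernel (Donoho and Low, 1992; AK, Supplemental Appendix E.3). Let $v^*$ maximize $v(0)$ over $v\in\mathcal F(1)$ with $\|v\|\le1$. Then $v^*$ has compact support, $k^*=v^*/\int v^*$ minimizes $S(k)^rB(k)^{1-r}$, and for this kernel

$$a_n=v^*(0)M^{1-r}\big(\sigma^2(0)/(nd)\big)^{r/2}.\tag{6}$$

### 3.2 Theoretical results

Theorem 2.1 does not need normal errors. When the errors are normal, its bounds cannot be improved in the following cases.

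**Theorem 3.1.** *Let Assumption 3.1 hold with normal errors, let $k=k^*$, and let $\alpha\to0$.*

*(i) For $\mathcal F_{{\rm T},p}(M)$ with any $p$, and for $\mathcal F_{\text{Höl},1}(M)$, at an interior or a boundary point,*
$$\chi_{\rm all}(\alpha)=z^r\Big(1-\frac{C(r)+o(1)}{z^2}\Big).$$

*(ii) For either class with $p=1$ at an interior or a boundary point, and for $\mathcal F_{{\rm T},2}(M)$ at an interior point,*
$$\chi_{\rm fix}(\alpha)=z^r\big(1+\alpha^{\Gamma(r)-1+o(1)}\big).$$

*(iii) For either class with any $p$, at an interior or a boundary point, (1) holds, $1-\chi_{\rm fix}/\chi_{\rm lin}=\alpha^{\kappa^2-1+o(1)}$, and*
$$C(r)+o(1)\le z^2\big(1-\chi_{\rm all}/\chi_{\rm lin}\big)\le r(1-r)/2+o(1).$$

Part (i) says that the efficiency of the best kernel FLCI among all honest confidence sets is $1-(C(r)+o(1))/z^2$, and that (3) is minimax to second order. Part (ii) covers the classical settings for the local constant estimator with triangular kernel and for the Epanechnikov kernel. Part (iii) combines Theorem 2.1 with known lower bounds.

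**Remark 3.1.** The lower bound in part (i) uses a two-dimensional submodel. One direction is the least favorable function. The other is a polynomial on the support of that function, and it moves $f(0)$ without changing the bias of the kernel estimator. Spreading a prior along this second direction produces the term $\log(2-r)$. Indeed, $C(r)/r$ is the Kullback–Leibler divergence of $N(0,2-r)$ from $N(0,1)$.

## 4 Comparison with other bounds

In the setting of Theorem 3.1, the two-point bound of Donoho (1994) and the bound of Armstrong and Kolesár (2018a) read

$$\chi_{\rm fix}\ge z^r,\qquad \chi_{\rm all}\ge E(z-Z)_+^r=z^r\Big(1-\frac{r(1-r)/2+o(1)}{z^2}\Big),\tag{7}$$

where $Z\sim N(0,1)$. The second-order gain from variable length was therefore known only to lie in $[0,r(1-r)/2]$. For fixed length, the kernel FLCI gave the exponent $\kappa^2$ in place of $\Gamma(r)$. Table 1 compares the constants. At the rate $n^{-2/5}$, the earlier bound overstates the attainable minimax gain under the Taylor class by a factor of about eleven.

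**Table 1.** Constants in the efficiency bounds.

| $p$ | $r$ | $r(1-r)/2$ | $C(r)$ | $\kappa^2$ | $\Gamma(r)$ |
|---|---|---|---|---|---|
| 1 | 2/3 | 0.1111 | 0.0152 | 4.000 | 4.571 |
| 2 | 4/5 | 0.0800 | 0.0071 | 2.250 | 2.384 |
| 3 | 6/7 | 0.0612 | 0.0040 | 1.778 | 1.844 |

These results have two limits. At a fixed level such as 95%, we prove a strict improvement but do not compute the minimax constant, and the expansions should not be read as numerical claims at that level. Also, outside the cases listed in parts (i) and (ii) of Theorem 3.1, and in particular for Hölder classes with $p\ge2$, we do not claim that $C(r)$ and $\Gamma(r)$ are sharp.

## Appendix A Proofs for Section 2

### A.1 Preliminaries

Each CI below has bounded length in units of $a_n$. Its endpoints are continuous, piecewise affine, location-equivariant functions of finitely many $\hat T_\delta/a_n$. Any sequence $f_n$ has a subsequence along which the relevant biases converge, and the limiting endpoints have no atoms. It therefore suffices to bound coverage and expected length in the limit model, where the true value is $0$ and the estimates are

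$$e_\delta=\mu_\delta+s(\delta)Z_\delta,$$

uniformly over $|\mu_\delta|\le b(\delta)$.

**Lemma A.1.** *If (1) fails, there is $\eta<1$ with $\chi_{\rm fix}(\alpha)\le\eta\chi_{\rm lin}(\alpha)$ for all $\alpha$. If (1) holds, then $\rho(t)=1-\lambda t^2/2+o(t^2)$ with $\lambda=-\rho''(0)\in(0,1-r]$.*

*Proof.* The average $(1-\varepsilon)e_\delta+\varepsilon e_{\delta e^{-t}}$ has absolute bias at most $\eta_1b(\delta)$, where $\eta_1=1-\varepsilon+\varepsilon e^{-rt}$. Its standard deviation is $\eta_2s(\delta)$, where $\eta_2$ does not depend on $\delta$. These equal $\eta b(\delta')$ and $\eta s(\delta')$, with $\eta=\eta_1^{1-r}\eta_2^r$ and $\delta'=\delta\eta_1/\eta_2$. The derivative of $\log\eta$ at $\varepsilon=0$ is

$$(1-r)(e^{-rt}-1)+r(\rho(t)e^{(1-r)t}-1).$$

This is negative exactly when (1) fails at $t$, which gives the first claim.

The right side of (1) is $1-(1-r)t^2/2+O(t^3)$. Under (1), the positive definite function $\rho$ is therefore continuous at zero, so it is the characteristic function of a symmetric law. By Fatou's lemma, this law has second moment $\lambda\le1-r$. Finally, $\lambda>0$ because $\rho\not\equiv1$. ∎

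**Lemma A.2.** *For $\nu>1$: (a) $w^2>\nu^2-\nu$, so $w_->0$; (b) $3w_-\le\kappa w_+$; (c) $(2-\nu)\Delta<2$.*

*Proof.* For (a), the function $4^\nu-2\nu^2-\nu-1$ vanishes at $1$, has positive derivative there, and is convex on $[1,\infty)$. Put $t=\nu-1$. Inequality (b) rearranges to $(1-t)4^t\le1+t/2$. This is trivial for $t\ge1$. For $t<1$, it follows from $(1-t)4^t\le(4/e)^t\le1+(4/e-1)t$. For (c), $(1-t)2^t\le(2/e)^t<1$. ∎

### A.2 Proof of Theorem 2.1(i)

The objective defining $\chi_{\rm lin}$ diverges at $0$ and $\infty$, so it has a minimizer $\delta$. Put $D=e_\delta-e_{2\delta}$ and $\beta=\operatorname{cov}(e_\delta,D)/\operatorname{var}(D)$. Then $\beta>0$ because $s(2\delta)<s(\delta)$. The variable $V=e_\delta-\beta D$ is independent of $D$ and has positive variance. Its mean $\mu$ satisfies $|\mu|\le m$, where $m=|1-\beta|b(\delta)+\beta b(2\delta)$.

Consider the estimate $\tilde e=V+\operatorname{median}\{-m,\beta D,m\}$. Given $D$, both $\tilde e$ and $e_\delta$ are normal with the same variance. They coincide if $|\beta D|\le m$. If $\beta D>m$, their conditional means satisfy $0\le\mu+m<\mu+\beta D$, and the case $\beta D<-m$ is symmetric. Hence

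$$P(|\tilde e|\le\chi_{\rm lin})>P(|e_\delta|\le\chi_{\rm lin})\ge1-\alpha$$

for every admissible $(\mu_\delta,\mu_{2\delta})$. These pairs form a compact set, and coverage is jointly continuous in the pair and the half-length. So a half-length strictly below $\chi_{\rm lin}$ still gives coverage $1-\alpha$. ∎

### A.3 Proof of Theorem 2.1(ii)

We first relate error probabilities to lengths. Fix $g,g'>1$ and let $\zeta=z+\alpha^{g-1}$. Since $\alpha=e^{-(1+o(1))z^2/2}$, we have $\alpha-\Phi(-\zeta)=\alpha^{g+o(1)}$ and $\zeta^r=z^r(1+\alpha^{g-1+o(1)})$. Thus a noncoverage probability of the form

$$\Phi(-\zeta)+e^{-(g'+o(1))\zeta^2/2}\tag{8}$$

is eventually below $\alpha$ if $g<g'$, and above $\alpha$ if $g>g'$. A bound of the form (8) at half-length $\zeta^r$ therefore gives the corresponding bound $z^r(1+\alpha^{g'-1+o(1)})$ on half-length at level $1-\alpha$.

**Kernel FLCIs.** The worst-case noncoverage of $e_{v\zeta}\pm\zeta^r$ is $\Phi(-\zeta m_-(v))+\Phi(-\zeta m_+(v))$, where $m_\pm(v)=(v^{1-r}\pm(1-r)v)/r$. The function $m_-$ is strictly concave with maximum $m_-(1)=1$, and $m_+(1)=\kappa$. Outside any neighborhood of $v=1$, the first term eventually exceeds $2\Phi(-\zeta)$. The infimum over $v$ is therefore (8) with $g'=\kappa^2$. This proves the expansion of $\chi_{\rm lin}$.

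If (1) fails, both (4) and (5) now follow from Lemma A.1. We assume (1) in the rest of this appendix.

**The clipped estimator.** Measure errors in units of $r\zeta^r$, so that the half-length in (2) is $\nu$. Let $N\sim N(0,\zeta^{-2}I_2)$ and $u=(\cos\vartheta,\sin\vartheta)$. The errors of $\hat T_\zeta$ and $\hat T_{\Delta\zeta}$ can be written as

$$\epsilon_1=\mu_1+N_1,\qquad \epsilon_2=\mu_2+(2/\Delta)\langle N,u\rangle,\qquad |\mu_1|\le\nu-1,\quad|\mu_2|\le2(\nu-1).$$

By (1), $\cos\vartheta\ge(1+\nu)/\Delta$, so $0<\tan\vartheta\le w/(1+\nu)<w_+$. It follows that $m_0:=\langle(1,w_+),u\rangle>1/\cos\vartheta>1$. By Lemma A.2(c), $c=\nu-2+2m_0/\Delta>0$. The bound on $\mu_2$ gives

$$\{\pm\epsilon_2>\nu+c\}\subseteq\{\pm\langle N,u\rangle>m_0\}.\tag{9}$$

Define the events

$$\begin{aligned}G&=\{\epsilon_1<-\nu,\ \epsilon_2\ge-\nu+c\},& F_0&=\{\epsilon_1\ge-\nu,\ \epsilon_2<-\nu-c\},\\ F_1&=\{\epsilon_1>\nu,\ \epsilon_2>\nu-c\},& F_2&=\{\epsilon_2>\nu+c\}.\end{aligned}$$

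The median is below $-\nu$ on $(\{\epsilon_1<-\nu\}\setminus G)\cup F_0$, and above $\nu$ on $F_1\cup F_2$. So noncoverage is at most

$$\Phi(-\zeta)-P(G)+P(F_0)+P(F_1)+P(F_2).\tag{10}$$

We show that noncoverage is at most (8) with $g'=\Gamma$. By compactness and symmetry, it is enough to consider sequences $\zeta\to\infty$ along which $(\mu_1,\mu_2)$ converges and $\mu_1\le0$.

If $\lim\mu_1>-(\nu-1)$, noncoverage is at most $P(|\epsilon_1|>\nu)+P(|\epsilon_2|>\nu+c)$. By (9), this is $o(\Phi(-\zeta))$.

Suppose that $\mu_1\to-(\nu-1)$. Each of the four events says that $N$ lies in a half-plane or a nondegenerate wedge, with fixed normals and converging thresholds. Its probability is $e^{-(I^2+o(1))\zeta^2/2}$, where $I$ is the distance from the origin to the limiting set. Define $y$ by $\langle(-1,y),u\rangle=\Delta(c-\nu-\lim\mu_2)/2$. The limiting sets satisfy

$$\begin{aligned}G&=\{x:\ x_1<-1,\ \langle x-(-1,y),u\rangle\ge0\},\\ F_0&\subseteq\{x:\ x_1\ge-1,\ \langle x,u\rangle<-m_0\},\\ F_1&=\{x:\ x_1>\kappa,\ \langle x+(3,2w_+-y),u\rangle>2\Delta\},\\ F_2&=\{x:\ \langle x-(-1,y),u\rangle>\nu\Delta\}.\end{aligned}$$

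In particular, $I(G)\le R:=(1+\max\{y,0\}^2)^{1/2}$.

*The set $F_0$.* We have $(1,w_+)=(w_+/\sin\vartheta)u-(w_+\cot\vartheta-1)(1,0)$, and both coefficients in parentheses are positive. Hence $\langle x,(1,w_+)\rangle\le-\Gamma$ on $F_0$, and $I(F_0)\ge\sqrt\Gamma$.

*The set $F_1$.* We claim that

$$y\le w_+,\quad x_1\ge\kappa,\quad|x|\le R\quad\Longrightarrow\quad|x+(3,2w_+-y)|\le2\Delta,\tag{11}$$

with strict inequality if $y<w_+$. There is no such $x$ unless $y\ge\sqrt{\kappa^2-1}$. In that case put $y'=\sqrt{1+y^2-\kappa^2}\le w_-$. By Lemma A.2(b), $y'/\kappa\le w_+/3\le(2w_+-y)/3$. So over the cap $\{x_1\ge\kappa,\ |x|\le R\}$, both $|x|$ and $\langle x,(3,2w_+-y)\rangle$ are maximized at the corner $(\kappa,y')$. Moreover,

$$y-y'=\frac{\kappa^2-1}{y+y'}\ge\frac{\kappa^2-1}{w_++w_-}=w_+-w_-,$$

strictly if $y<w_+$. The squared norm in (11) is therefore at most $(\kappa+3)^2+(2w)^2=4\Delta^2$, which proves the claim. It follows that $I(F_1)>R$ if $y<w_+$. Since $F_1$ shrinks as $y$ grows, it also follows that $I(F_1)\ge\sqrt\Gamma$ if $y\ge w_+$.

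*The set $F_2$.* If $y\le0$, then (9) gives $I(F_2)\ge m_0>1=R$. If $y>0$, then $I(F_2)>\nu\Delta-1>2\Delta-3\ge\sqrt\Gamma$. Here we used Lemma A.2(c), and then (11) with $y=w_+$ and $x=(\sqrt\Gamma,0)$.

Thus, if $y\ge w_+$, all three sets $F_j$ have $I(F_j)\ge\sqrt\Gamma$. If $y<w_+$, then $R<\sqrt\Gamma$, so $P(F_1)+P(F_2)=o(P(G))$ and only $F_0$ can add to $\Phi(-\zeta)$ in (10). In both cases, (10) is at most (8) with $g'=\Gamma$. ∎

### A.4 Proof of Theorem 2.1(iii)

Fix $A$ and let $z\to\infty$. Write $e_\tau,\mu_\tau,Z_\tau,s_\tau$ for the quantities at $\delta=\delta_\tau$, and $L,U$ for the limiting endpoints in (3).

**Coverage.** By symmetry, assume $\mu_0\ge0$. Since $\chi_0/s_0\ge z/r$,

$$P(U<0)\le P(e_0+\chi_0-s_0<0)\le\Phi(1-z/r)=o(\alpha).$$

If $L>0$, then $Z_\tau>c_\tau$ for some $\tau\in A$. Write $Z_\tau=\rho(\tau/z)Z_0+R_\tau$, where $(R_\tau)$ is independent of $Z_0$. By Lemma A.1, $\operatorname{cov}(zR_\tau,zR_{\tau'})\to\lambda\tau\tau'$. So $(zR_\tau)$ converges in distribution to $(\tau\sqrt\lambda V)$, with $V\sim N(0,1)$. Some $Z_\tau$ exceeds $c_\tau$ exactly when $Z_0>z-H/z$, where

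$$H=\max_{\tau\in A}z\Big(z-\frac{c_\tau-R_\tau}{\rho(\tau/z)}\Big)\ \xrightarrow{d}\ H_\infty=\max_{\tau\in A}\Big\{\tau\sqrt\lambda V-\frac{(1+\lambda)\tau^2}2\Big\}-\frac{\log(1+\lambda)}2.$$

Log-concavity of $\Phi$ gives $\Phi(-z+H/z)\le\alpha e^{m_zH}$, where $m_z=\varphi(z)/(z\alpha)\to1$. The variables $e^{m_zH}$ are uniformly integrable, because $H$ is a maximum of finitely many normal variables with bounded means and variances. Hence $P(L>0)\le\alpha(Ee^{H_\infty}+o(1))$.

Replacing $A$ by $\mathbb R$ strictly increases $H_\infty$ almost surely, so

$$Ee^{H_\infty}<(1+\lambda)^{-1/2}E\exp\Big\{\frac{\lambda V^2}{2(1+\lambda)}\Big\}=1.$$

None of these bounds depends on the biases. The CI is therefore honest for all small $\alpha$.

**Length.** For a vector $m=(m_\tau)$ with $m_0=0$, define

$$J(m)=\max_{\tau\in A}\{m_\tau+s_0Z_0-s_\tau Z_\tau-(\chi_\tau-\chi_0)\}.$$

This function is nonnegative and convex in $m$. With $m_\tau=\mu_0-\mu_\tau$, we have $U=e_0+\chi_0-\min\{J(m),s_0\}$. By symmetry of the normal law, $L-e_0+\chi_0$ has the distribution of $\min\{J(-m),s_0\}$. Also,

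$$\min\{J(m),s_0\}+\min\{J(-m),s_0\}\ge\min\{J(m)+J(-m),s_0\}\ge\min\{2J(0),s_0\}.$$

So for all biases, $E(U-L)/2\le\chi_0-E\min\{J(0),s_0/2\}$.

A Taylor expansion gives $z(\chi_\tau-\chi_0)/s_0\to(2-r)\tau^2/2$. The vector with entries $z(s_0Z_0-s_\tau Z_\tau)/s_0$ converges in distribution to $(\tau W)$, where $W=(1-r)Z_0-\sqrt\lambda V$ has variance $(1-r)^2+\lambda$. By Fatou's lemma,

$$\liminf_{z\to\infty}\frac z{s_0}E\min\{J(0),s_0/2\}\ge E\max_{\tau\in A}\Big\{\tau W-\frac{(2-r)\tau^2}2\Big\}.$$

As $A$ increases to a dense subset of $\mathbb R$, the right side increases to $EW^2/(2(2-r))$. Since $\chi_0=z^r+s_0\log(1+\lambda)/(2z)$ and $s_0/z=rz^{r-2}$, we obtain

$$\chi_{\rm all}\le z^r\Big[1-\frac r{2z^2}\Big\{\frac{(1-r)^2+\lambda}{2-r}-\log(1+\lambda)+o(1)\Big\}\Big].$$

The function of $\lambda$ in braces is decreasing on $(0,1-r]$. At $\lambda=1-r$ it equals $1-r-\log(2-r)$. This proves (5). ∎

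## Appendix B Proofs for Section 3

### B.1 Reduction to a bivariate normal model

Let $\ell_n=\sigma^2(0)/(nda_n^2)$, which is proportional to $n^{-1/(2p+1)}$. By (6), the function $a_nv(\cdot/\ell_n)$ lies in $\mathcal F(M)$ if and only if $v\in\mathcal F_0:=\mathcal F(M_0)$, where $M_0=v^*(0)^{-(2p+1)}$.

The dilation $v_\delta(u)=\delta^rv(u/\delta^{2(1-r)})$ maps $\mathcal F_0$ onto itself and multiplies norms by $\delta$. The function $f^*(u)=v^*(u/v^*(0)^2)/v^*(0)$ lies in $\mathcal F_0$, and $f^*(0)=\|f^*\|=1$.

Fix a plane of bounded, piecewise continuous, compactly supported functions, with an orthonormal basis. Consider the regression functions $a_nv(\cdot/\ell_n)$, where $v$ lies in the plane and has coordinates $\eta\in\mathbb R^2$. This is a normal linear model. Its information matrix $\mathcal I_n$ tends to $I_2$ by Assumption 3.1. It has a sufficient statistic with law $N(\mathcal I_n^{1/2}\eta,I_2)$, which converges to $N(\eta,I_2)$ in total variation, uniformly on compact sets.

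By sufficiency, $\mathcal C_n/a_n$ defines a randomized confidence set for $v(0)$ in the model $N(\eta,I_2)$. For $\eta$ in a compact set, its coverage and its expected measure within any bounded interval differ from those of $\mathcal C_n/a_n$ by a uniform $o(1)$. So a lower bound at level $1-\alpha'$ in the bivariate model, if it involves only these quantities, applies to honest sequences at level $1-\alpha$ whenever $\alpha<\alpha'$. Letting $\alpha'\downarrow\alpha$, it suffices to prove our lower bounds in the bivariate model.

### B.2 A direction that leaves the bias unchanged

**Lemma B.1.** *For the classes in Theorem 3.1(i), $\int f^*=1/r$. Moreover, there are bounded, piecewise continuous, compactly supported functions $g$, with $\|g\|^2$ arbitrarily close to $2-r$, such that $g(0)=r$, $\langle g,f^*\rangle=1$, and $\pm f^*+\varepsilon g\in\mathcal F_0$ for all sufficiently small $|\varepsilon|$.*

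*Proof.* Put $m=M_0/p!$. For the Taylor class,

$$f^*(u)=\operatorname{sign}(Q(u))\,(|Q(u)|-m|u|^p)_+,$$

where $Q$ is a polynomial of degree below $p$, $Q(0)=1$, and $\int u^jf^*=0$ for $0<j<p$ (Sacks and Ylvisaker, 1978; AK, Supplemental Appendix D.2). Define

$$R=\frac{pQ-uQ'}{p+1/2},\qquad g_0=\frac{pf^*-u(f^*)'}{p+1/2}.$$

Then $R$ has degree below $p$, $R(0)=r$, and $g_0=R\,1\{f^*\ne0\}$ almost everywhere. The function $f^*$ is Lipschitz with compact support, so integration by parts gives

$$\langle g_0,f^*\rangle=\|f^*\|^2=1,\qquad \int u^jg_0=\frac{p+j+1}{p+1/2}\int u^jf^*.$$

Hence $1=\int Rf^*=r\int f^*$, and $\|g_0\|^2=\int Rg_0=(p+1)/(p+1/2)=2-r$.

For small $\eta>0$, let $E=\{u:|Q(u)|>(1-\eta)m|u|^p\}$ and $g=R\,1_E$. As $\eta\downarrow0$, the bounded sets $E$ decrease to $\{f^*\neq0\}$, up to finitely many points. So $\|g\|^2\to2-r$, while $g(0)=r$ and $\langle g,f^*\rangle=1$.

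The Taylor polynomial of $f^*+\varepsilon g$ at zero is $Q+\varepsilon R$. On $E$, the remainder is $f^*-Q$, which is at most $m|u|^p$ in absolute value. Off $E$, it is at most $(1-\eta)m|u|^p+|\varepsilon R(u)|$ in absolute value. Since $E$ contains a neighborhood of zero, $|R(u)|/|u|^p$ is bounded off $E$. Thus $f^*+\varepsilon g\in\mathcal F_0$ for small $|\varepsilon|$. The same holds for $-f^*+\varepsilon g$ because $\mathcal F_0=-\mathcal F_0$.

For the Lipschitz class, $f^*=(1-m|u|)_+$ is the same function as for the Taylor class with $p=1$. Take $g=r$ on its support, and let $g$ fall linearly to zero over a short interval beyond it. ∎

### B.3 Proof of Theorem 3.1(i)

Only the lower bound remains. Take $g$ from Lemma B.1, with the inclusion valid for $|\varepsilon|\le\varepsilon_0<1$, and put $\beta=(\|g\|^2-1)^{1/2}$. By convexity and dilation, $(af^*_z+tg_z)/z\in\mathcal F_0$ whenever $|a|\le z$ and $|t|\le\varepsilon_0z$. In units of $z^{r-1}$, the value of this function at zero is $\theta=a+rt$. In the bivariate model we observe

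$$(X,Y)\sim N\big((a+t,\ \beta t),\ I_2\big).$$

Let $\mathcal C$ be a randomized confidence set for $\theta$ with coverage $1-\alpha$ on this rectangle.

Fix $\Lambda>0$. Let $P$ be the law of the data when $a=0$ and $t\sim N(0,\Lambda^2)$. Write $\pi(x,y)$ for its density and $\pi_1$ for the marginal density of $X$. We will show that

$$E_P|\mathcal C\cap[0,2z]|\ge z-\frac{rK_\Lambda+o(1)}z,\qquad K_\Lambda=\frac12\Big\{\beta^2-\log\Big(1+\frac{\beta^2\Lambda^2}{1+\Lambda^2}\Big)\Big\},\tag{12}$$

uniformly in $\mathcal C$. By symmetry, the same bound then holds for $[-2z,0]$. The prior mass of $|t|>\varepsilon_0z$ is $o(z^{-2})$, so at some point of the rectangle the expected measure of $\mathcal C\cap[-2z,2z]$ is at least $2z-2(rK_\Lambda+o(1))/z$. This gives $\chi_{\rm all}\ge z^r(1-(rK_\Lambda+o(1))/z^2)$. The result follows, since $rK_\Lambda\to C(r)$ as $\Lambda\to\infty$ and $\beta^2\to1-r$.

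To prove (12), we use Pratt's identity $E_P|\mathcal C\cap[0,2z]|=\int_0^{2z}P(\theta\in\mathcal C)\,d\theta$. Fix $\varepsilon\in(0,\varepsilon_0]$, to be chosen below.

**Values $0\le\theta\le(1-r\varepsilon)z$.** The value $\theta$ is correct at $(a,t)=(\theta,0)$. For large $z$, the mean at this point is within $z-r\varepsilon z/2$ of the mean at $(0,t)$ whenever $|t|\le\sqrt z$. By the Neyman–Pearson lemma,

$$P(\theta\notin\mathcal C)\le\Phi(-r\varepsilon z/2)+2\Phi(-\sqrt z/\Lambda)=o(z^{-2}).\tag{13}$$

**Values $\theta=z+rt$ with $|t|\le\varepsilon z$.** Let $\psi_t(x,y)$ be the conditional probability that $z+rt\notin\mathcal C$. At the parameter $(z,t)$, this test has size at most $\alpha$, while the test $1\{x<t\}$ has size exactly $\alpha$. The density at $(z,t)$ is proportional to

$$q_t(x,y)=\pi_1(t)\exp\{z(x-t)-(x-t)^2/2\}\,\varphi(y-\beta t).$$

Hence $\int(\psi_t-1\{x<t\})q_t\le0$, and

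$$P(z+rt\notin\mathcal C)-P(X<t)\le D_t:=\int_{x>t}(\pi-q_t)_++\int_{x<t}(q_t-\pi)_+.\tag{14}$$

We compute the limit of $z\int_{-\varepsilon z}^{\varepsilon z}D_t\,dt$ by substituting $v=z(x-t)$.

In the second integral, use the variables $(t,y,v)$. The integrand is at most $\pi_1(t)e^v\varphi(y-\beta t)$, which is integrable over $v<0$.

In the first integral, use the variables $(x,y,v)$. The region $|x|>\varepsilon z$ contributes at most $2\varepsilon z^2P(|X|>\varepsilon z)\to0$. For a constant $K$ that depends only on $\beta$ and $\Lambda$,

$$\log(\pi/q_t)\le-v+K\{1+x^2+y^2+(x-t)^2\}.$$

On the remaining region, $(x-t)^2\le2\varepsilon v$. Choose $\varepsilon\le1/(4K)$. The integrand then vanishes unless $0<v\le2K(1+x^2+y^2)$, and it is at most $\pi(x,y)$. This bound is also integrable.

Dominated convergence therefore applies to both integrals. For $a_1,a_2>0$,

$$\int_0^\infty(a_1-e^va_2)_+\,dv+\int_{-\infty}^0(e^va_2-a_1)_+\,dv=a_1\log(a_1/a_2)-a_1+a_2.$$

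Apply this with $a_1=\pi(x,y)$ and $a_2=\pi_1(x)\varphi(y-\beta x)$, both of which are probability densities. We obtain

$$z\int_{-\varepsilon z}^{\varepsilon z}D_t\,dt\ \to\ E_P\log\frac{\pi(X,Y)}{\pi_1(X)\varphi(Y-\beta X)}=K_\Lambda.$$

The last equality uses $E_P(Y-\beta X)^2=1+\beta^2$ and $\operatorname{var}_P(Y\mid X)=1+\beta^2\Lambda^2/(1+\Lambda^2)$.

Since $X$ is symmetric under $P$, $\int_{-\varepsilon z}^{\varepsilon z}P(X\ge t)\,dt=\varepsilon z$. Combining (13) and (14) gives

$$E_P|\mathcal C\cap[0,2z]|\ge(1-r\varepsilon)z+r\varepsilon z-\frac{rK_\Lambda+o(1)}z,$$

which is (12). ∎

### B.4 Proof of Theorem 3.1(ii)

In these cases $Q\equiv1$, so $f^*_\delta=(\delta^r-m|u|^p)_+$. Put

$$v^{(1)}=f^*_{\Delta\zeta},\qquad v^{(2)}=f^*_{\Delta\zeta}-2f^*_\zeta=\min\{m|u|^p,\ (2\zeta^r-m|u|^p)_+\}.$$

The four functions $\pm v^{(1)},\pm v^{(2)}$ lie in $\mathcal F_0$, with $v^{(1)}(0)=2\zeta^r$ and $v^{(2)}(0)=0$.

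On the support of $f^*_\zeta$, we have $f^*_{\Delta\zeta}=f^*_\zeta+\zeta^r$. By Lemma B.1, it follows that $\langle f^*_{\Delta\zeta},f^*_\zeta\rangle=(1+\nu)\zeta^2$. Also $\|f^*_{\Delta\zeta}\|=\Delta\zeta$. In suitable orthonormal coordinates, therefore,

$$f^*_\zeta=\zeta(1,0),\qquad v^{(1)}=\zeta(\nu+1,w),\qquad v^{(2)}=\zeta(\nu-1,w).$$

Let $q_{\pm j}$ be the density of $N(\pm v^{(j)},I_2)$. An interval of half-length less than $\zeta^r$ contains at most one of $-2\zeta^r$, $0$ and $2\zeta^r$. Suppose it has coverage $1-\alpha$ at all four points, and let $E=\{q_1\ge\max(q_2+q_{-2},q_{-1})\}$. Then

$$\begin{aligned}4(1-\alpha)&\le\int\max\{q_1,\ q_2+q_{-2},\ q_{-1}\}\\&\le\int\max\{q_1,q_2\}+\int\max\{q_{-1},q_{-2}\}-\int_Eq_{-2}=4\Phi(\zeta)-\int_Eq_{-2}.\end{aligned}$$

Consider the point $x^\circ=(\nu,w-w_+)$. Its squared distance from each of $v^{(1)}/\zeta$, $v^{(2)}/\zeta$ and $-v^{(2)}/\zeta$ is $\Gamma$. Its squared distance from $-v^{(1)}/\zeta$ is $(2\nu+1)^2+w_-^2>\Gamma$. Moving $x^\circ$ slightly toward $v^{(1)}/\zeta$ makes it strictly closer to that point than to the other three.

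So there are closed discs $B$, arbitrarily close to $x^\circ$, with $\zeta B\subseteq E$ for all large $\zeta$. Hence $\int_Eq_{-2}\ge e^{-(\Gamma+o(1))\zeta^2/2}$, and $\alpha$ is at least (8) with $g'=\Gamma$. This gives the lower bound matching (4). ∎

### B.5 Proof of Theorem 3.1(iii)

For completeness, we recall why (7) holds. An interval of half-length less than $\zeta^r$ cannot contain both $\zeta^r$ and $-\zeta^r$. Coverage at $\pm f^*_\zeta$ then forces $\alpha\ge\Phi(-\zeta)$, that is, $\zeta\ge z$. This gives the first bound.

Next, apply the Neyman–Pearson lemma to $\pm f^*_\delta$ and $0$. Under $f=0$, an honest set contains each of $\pm a_n\delta^r$ with probability at least $\Phi(z-\delta)-o(1)$. Pratt's identity and Fatou's lemma give $\chi_{\rm all}\ge\int_0^\infty\Phi(z-\delta)\,d(\delta^r)=E(z-Z)_+^r$.

If (1) failed, Lemma A.1 would contradict $\chi_{\rm fix}\ge z^r$, since $\chi_{\rm lin}/z^r\to1$. The remaining claims follow from (7), Theorem 2.1 and $\Gamma>\kappa^2$. ∎
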